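# A Constant-Factor Approximation for the Precision Loss of Ontology Functions

Claude

*Autonomous unpublished manuscript*

An ontology function assigns one real number to each concept and answers a query with the $N$ concepts whose numbers are closest. It is judged by its precision ratio $P@N$ against lists supplied by experts. Given an arbitrary list of $N$ similar concepts for every concept, we compute in deterministic polynomial time an ontology function whose loss $1-P@N$ is at most a constant times the least loss of any function without ties at rank $N$. The constant depends neither on $N$ nor on the number of concepts, and nothing is assumed about the errors in the lists. We also show that, for every fixed $N\ge 11$, the factor cannot be made arbitrarily close to $1$ unless $\mathrm P=\mathrm{NP}$. The constant and the exponent of the running time are large.

## 1. Introduction and Motivations

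A compact way to store the similarity structure of an ontology is to map its vertices to the real line. Gao and Zhu [1] obtain such a map by gradient learning, return for each vertex the $N$ vertices with the closest values, and report the fraction of these that experts also chose. Their error bounds concern the estimation of a gradient and do not bound this precision. The question behind their experiments therefore remains: *if some ontology function agrees well with the experts, can one that agrees comparably well be found efficiently?*

*Example 1.* Take the lists produced by some ontology function and let an adversary replace one member of each. Precision $1-1/N$ is still attainable. However, no list is correct, so discarding the corrupted concepts leaves nothing to work with.

*Example 2.* Let the lists be the nearest neighbours in a high-dimensional data set. Then $P@N$ is the fraction of nearest neighbours preserved by a one-dimensional embedding, a standard measure in dimensionality reduction.

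We answer the question positively. If precision $1-\varepsilon$ is attainable without ties, our algorithm attains $1-C\varepsilon$, where $C$ is an absolute constant (Theorem 13). For fixed $N\geq 11$, some constant larger than $1$ is unavoidable unless $\mathrm P=\mathrm{NP}$ (Theorem 14).

The closest earlier work is that of Schibler et al. [2], who recognize and realize in polynomial time the lists that a line reproduces exactly. This is the case $\varepsilon=0$. In the plane, that case is already NP-hard [3]. Lui et al. [4] and Snoeck et al. [5] give geometric obstructions to preserving neighbourhoods. For symmetric similarity data, Cao [6] shows that editing to a unit interval graph is fixed-parameter tractable, and Ghandehari and Janssen [7] relate local violations of an order to the distance from a Robinson matrix. Dhamdhere [8] and Anderson et al. [9] approximate the best fit to numerical distances. We know of no earlier constant-factor guarantee for arbitrary neighbour lists.

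Several of our tools are borrowed. Our pointers are min-wise hashes [10], derandomized by limited independence as in [11], and they play a role like that of the pivots in [12]. Sorting by a sum of comparisons follows the idea of [13]. Lemma 5 uses a sorting argument from monotonicity testing [14].

Section 2 fixes the model, Section 3 describes the algorithm, and Section 4 contains the proofs.

## 2. The Computation Model for the Precision Ratio

Let $V$ be a set of $m$ vertices, let $1\le N<m$, and put $\ell=N+1$. The list $S(v)$ consists of $v$ and the $N$ other vertices chosen for it by the experts.

A function $f:V\to\mathbb R$ is *admissible* if, for every $v$, the $N$ other vertices with values closest to $f(v)$ are uniquely determined. Some such restriction is needed, since a constant function with favourable tie-breaking would always be perfect. Let $R_f(v)$ consist of these $N$ vertices and $v$. The *loss* and the precision ratio of $f$ are related by

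$$L(f)=\sum_{v\in V}|S(v)\setminus R_f(v)|=mN\bigl(1-\mathrm{Pre}^N(f)\bigr).\tag{1}$$

Let $\mathrm{OPT}$ be the least loss of an admissible function. All constants in $O(\cdot)$ are absolute.

A *window system* is a linear order of $V$ together with sets $I(v)$ of $\ell$ consecutive vertices, such that $v\in I(v)$ and the first vertex of $I(v)$ is nondecreasing in $v$. Its loss is $\sum_v|S(v)\setminus I(v)|$.

An *entry* is an ordered pair $(u,v)$ of vertices. It is an *arc* if $v\in S(u)\setminus\{u\}$. Put

$$S^-(v)=\{u:v\in S(u)\},\qquad W(v)=S(v)\cup S^-(v).$$

Given an order of $V$, let $v$ lie strictly between $u$ and $w$. There are two kinds of *violation*:

- the set $\{(u,w),(u,v),v\}$, if $(u,w)$ is an arc and $(u,v)$ is not;
- the set $\{(w,u),(v,u),v\}$, if $(w,u)$ is an arc and $(v,u)$ is not.

A *repair* is a set of entries and vertices meeting every violation. An entry costs $1$ and a vertex $v$ costs $|W(v)|$. For any family of violations, a repair within a factor $3$ of the cheapest can be computed in polynomial time: solve the linear relaxation and keep the elements of value at least $1/3$.

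## 3. Description of the Ontology Algorithm

*Step 1 (basins).* Fix a prime $P\in[m,2m]$ and label the vertices by distinct elements of $\mathbb F_P$. A polynomial $\pi$ of degree at most $7$ gives each vertex a value in $\{1,\dots,P\}$. We say that $u$ *beats* $v$ if its value is smaller, with ties broken by label.

Let $h(v)$ be the best vertex of $W(v)$. The *orbit* $v,h(v),h^2(v),\dots$ ends at a fixed point, the *root* of $v$. The number of steps needed is the *depth* of $v$. The vertices with a given root form a *basin*.

*Step 2 (clusters).* Consider a basin with root $p$. Its vertices in $S(p)$ are *central*. For any other vertex $x$ of the basin, let $\hat x=x$ if its depth is at most $3$, and otherwise let $\hat x$ be the vertex of depth $4$ on its orbit. Define

$$A(x)=\bigl(S(\hat x)\setminus S(p)\bigr)\cup S^-(\hat x).\tag{2}$$

A noncentral vertex of depth at most $3$ has *scale* $t(x)=\min\{\ell,2^{\lfloor\log_2|A(x)|\rfloor}\}$. Such vertices with equal depth and equal scale form a *group*. The noncentral vertices of depth at least $4$ form one further group, of scale $\ell$.

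In a group of scale $t$, call $x$ and $y$ *close* if $|A(x)\triangle A(y)|\le0.4t$. Greedily select vertices no two of which are close. If $1000$ are found, remove them to the *residual cluster* of the group and start again. Otherwise, assign every remaining vertex to a selected vertex close to it, forming fewer than $1000$ *ordinary clusters*. A basin thus has $O(\log\ell)$ clusters.

*Step 3 (layouts).* Give each pair of basins a weight equal to the number of arcs between them. Let $T$ be a maximum-weight spanning tree of the complete graph on the basins.

A *layout* partitions $T$ into subtrees of at most three basins, called *cells*. It also selects some edges of $T$ between cells as *links*, with at most two links at each cell. The cells then form disjoint paths, called *chains*. We identify a cell with its set of vertices.

*Step 4 (ordering a cell).* Let $X$ be a cell and let $X^-,X^+$ be the cells linked to it, taken to be empty when absent. Both ways of naming them are tried. Put $Y=X^-\cup X\cup X^+$.

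A *candidate* consists of an order of the basins of $X$ and a side, left or right, for each of their clusters. It divides $Y$ into a sequence of *classes*. The first class is $X^-$ and the last is $X^+$. In between, each basin in turn contributes:

1. its left vertices, one class per depth, by decreasing depth;
2. its central vertices, as one class;
3. its right vertices, one class per depth, by increasing depth.

For $u\in X$, let $\tau(u)=1$ if $S(u)$ has more vertices in classes after that of $u$ than in classes before it. Otherwise let $\tau(u)=-1$. For $u,v\in Y$, at least one of them in $X$, define

$$g(u,v)=\begin{cases}0,&v\in S(u),\\ 1,&v\notin S(u),\ v\text{ in a later class than }u,\\ -1,&v\notin S(u),\ v\text{ in an earlier class than }u,\\ -\tau(u),&v\notin S(u),\ v\text{ in the class of }u.\end{cases}$$

This guesses the side of the list of $u$ on which $v$ lies. Sort each class of $X$ by increasing *score*

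$$s(v)=\sum_{u\in Y}\bigl(g(u,v)-g(v,u)\bigr).\tag{3}$$

A violation is *local* to $X$ if $v\in X$, $u,w\in Y$, and at least one of $u,w$ lies in $X$. These violations do not depend on the orders inside $X^\pm$. Compute a $3$-approximate repair of them for each candidate. The *price* of $X$ is the least cost found, plus the number of arcs from $X$ to $V\setminus Y$.

*Algorithm 3 (precision-based ontology similarity measure).* For each polynomial $\pi$, find a layout of least total price. Write its chains one after another, with each cell in its cheapest order, reversed when necessary. Convert this order to an admissible function by Lemmas 4–6. Return the function of least loss found.

## 4. Theoretical Analysis

We first show that a cheap layout gives a good function. We then use an optimal function to construct a cheap layout.

### 4.1. Preliminary Results

The first lemma is essentially the characterization in [2]. We include a proof for completeness.

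**Lemma 4.** *The lists $R_f$ of an admissible function form a window system. Conversely, given a window system $I$, one can compute in polynomial time an admissible $f$ with $R_f=I$.*

*Proof.* A small perturbation makes $f$ injective without changing $R_f$. Order $V$ by $f$. Each $R_f(v)$ is an interval containing $v$. Suppose $u<v$ and $R_f(v)$ starts before $R_f(u)$. Then there are $x<y$ such that $v$ is closer to $x$ than to $y$, while $u$ is closer to $y$ than to $x$. This is impossible.

Conversely, number the vertices $1,\dots,m$ and write $I(v)=[a(v),a(v)+N]$. For $1\le i\le m-\ell$, let $v_i=\max\{v:a(v)\le i\}$. These numbers are nondecreasing and satisfy $i\le v_i\le i+N$. It suffices to find a strictly increasing $f$ with

$$2f(v_i)<f(i)+f(i+\ell)<2f(v_i+1)\quad\text{for all }i.\tag{4}$$

Indeed, $v$ is then closer to $a(v)$ than to $a(v)+\ell$, and closer to $a(v)+N$ than to $a(v)-1$, whenever these vertices exist.

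Choose strictly increasing reals $y_i\in(v_i,v_i+1)$, so that $i<y_i<i+\ell$. Consider the nondecreasing piecewise linear functions $F$ on $[1,m]$ with breakpoints $y_i$ and with $F(1)=0$, $F(m)=1$. Replacing every $F(y_i)$ by $(F(i)+F(i+\ell))/2$ maps this compact convex set continuously to itself. Let $F$ be a fixed point.

Suppose $F$ is not strictly increasing, and let $[\alpha,\beta]$ be its leftmost maximal interval of constancy with $\alpha<\beta$. At least one endpoint is some $y_i$. If $\beta=y_j$, then $F(j+\ell)>F(\beta)$, so $F(j)<F(\beta)$ and $j<\alpha$. In particular, $\alpha>1$. Symmetrically, $\alpha>1$ implies $\beta<m$.

Hence $\alpha=y_i$ and $\beta=y_j$ with $i<j<\alpha$. The equality $F(y_i)=F(y_j)$ forces $F(i)=F(j)$, which gives an interval of constancy further left. This contradiction shows that $F$ is strictly increasing, so it satisfies (4). Linear programming finds a rational solution. □

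**Lemma 5.** *From an order and a repair of cost $c$, one can compute in polynomial time a window system of loss at most $2c$.*

*Proof.* Let $Z$ be the set of vertices in the repair and $E$ its set of entries. Number $V\setminus Z$ consecutively, and consider the $0/1$ matrix of the relation $v\in S(u)$ on this set.

Moving away from the diagonal along a row or a column, the entries outside $E$ read $1\cdots10\cdots0$. So there are matrices $M_1$ and $M_2$, each differing from this matrix only on $E$, such that the ones in every row of $M_1$ and in every column of $M_2$ form an interval containing the diagonal.

Let $k(u)$ count the ones of $M_2$ in row $u$ to the left of the diagonal. The column property gives $k(u+1)\le k(u)+1$, so $b(u)=u-k(u)$ is nondecreasing. Let $D(u)$ be the interval from $b(u)$ to the last one in row $u$ of $M_1$. These intervals differ from the rows of $M_1$ in at most $|E|$ places in total.

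Append $Z$ to the order, putting $b(z)=z$ and $D(z)=\{z\}$. Then

$$\sum_u|D(u)\triangle S(u)|\le2|E|+2\sum_{z\in Z}|W(z)|=2c.$$

Let $I(u)$ start at $\min\{\max\{b(u),u-N\},m-N\}$. This is a window system, and one of $I(u),D(u)$ contains the other. Therefore

$$|I(u)\triangle D(u)|=\bigl||D(u)|-\ell\bigr|\le|D(u)\triangle S(u)|.$$

The loss is $\frac12\sum_u|I(u)\triangle S(u)|\le2c$. □

**Lemma 6.** *Algorithm 3 runs in time polynomial in $m$. Its loss is at most twice the total price of any layout, for any $\pi$.*

*Proof.* There are $P^8$ polynomials, polynomially many triples $(X^-,X,X^+)$, and $\ell^{O(1)}$ candidates per triple.

To find the best layout, root $T$ and use dynamic programming. A state consists of a cell $X$ and the cell above it to which it is linked, if any. Its value is the least total price of the subtree whose top basin is the top basin of $X$. A transition chooses the at most two linked cells below $X$. Every other subtree hanging from $X$ contributes its best unlinked value.

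In the final order, take the local repairs together with all arcs between distinct unlinked cells. If the arc of a violation joins equal or linked cells, its middle vertex lies in one of those cells, and the violation is local to that cell. We therefore have a repair of cost at most the total price. Apply Lemmas 5 and 4. □

For the rest of this subsection, fix an optimal window system $I$ and number $V$ by its order. Put $I^-(v)=\{u:v\in I(u)\}$ and $W^*(v)=I(v)\cup I^-(v)$. Call $u$ and $v$ *adjacent* if $u\in W^*(v)$.

Both $I^-(v)$ and $W^*(v)$ are intervals containing $v$, with endpoints nondecreasing in $v$. Moreover, $|W^*(v)|\ge\ell$ and $W^*(v)\subseteq[v-N,v+N]$. If $u<v$ are adjacent, all vertices of $[u,v]$ are pairwise adjacent. Define

$$e(v)=|S(v)\triangle I(v)|+|S^-(v)\triangle I^-(v)|,\qquad\text{so that}\quad\sum_ve(v)=4\,\mathrm{OPT}.$$

Applying Step 1 to $W^*$ gives a map $h^*$. Its orbits, roots and basins are called *true*.

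**Lemma 7.** *For every $\pi$, the following hold.*

*(a) True basins are intervals. True orbits move monotonically to their roots, and depth is nondecreasing away from the root.*

*(b) Vertices of a true basin with the same depth and on the same side of its root $p$ are pairwise adjacent. If a vertex $x$ of this basin has depth at least $4$, then $I(x)\cap I(p)=\emptyset$.*

*(c) Call a true basin skipped if a vertex on its left is adjacent to a vertex on its right. No two consecutive true basins are skipped.*

*Proof.* If $u<v$ and $h^*(u)>h^*(v)$, both images lie in $W^*(u)\cap W^*(v)$, and each would beat the other. Thus $h^*$ is nondecreasing, which gives (a).

If $p<u<v$ have equal depth, then $h^*(v)<u$ by (a), so $u$ and $v$ are adjacent. The left side is symmetric. Now let $x$ have depth at least $4$ and put $y=h^*(h^*(x))$. This vertex lies between $x$ and $p$. It is not adjacent to $x$, since it beats $h^*(x)$. It is not adjacent to $p$, since $p$ beats $h^*(y)$. Hence $y$ separates $I(x)$ from $I(p)$, proving (b).

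Distinct true roots are not adjacent, so no adjacent pair passes over two true basins. If $u,v$ pass over one, both are adjacent to its root. The roots of the two neighbouring basins then beat that root. This cannot happen to two consecutive basins. □

Let $Z_0$ consist of the vertices whose orbit differs from their true orbit, together with $S(p)\triangle I(p)$ for every true root $p$. Let $\eta(v)$ be the sum of $e(q)$ over the distinct vertices $q$ of the true orbit of $v$.

**Lemma 8.** *For some $\pi$, we have $\ell|Z_0|+\sum_v\eta(v)=O(\mathrm{OPT})$.*

*Proof.* Choose $\pi$ uniformly, so that the values are $8$-wise independent. For a set $U$ of size $k$, a vertex $q\in U$ and a vertex $x\ne q$, we claim that

$$\mathbb P(q\text{ is best in }U)=O(k^{-1}),\qquad \mathbb P(q\text{ is best in }U,\ x\text{ beats }q)=O(k^{-2}).\tag{5}$$

For the second bound we may assume $x\notin U$. Condition on $\pi(q)=j$, and for the second bound also on $\pi(x)$. The number of vertices of $U$ with value below $j$ is a sum of $6$-wise independent indicators with mean

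$$\lambda=(k-1)(j-1)/P\ge kj/P-2.$$

Its sixth central moment is $O(\lambda+\lambda^3)$, so it vanishes with probability $O((1+kj/P)^{-3})$. Averaging over $j$, with the extra factor $j/P$ for the second event, proves (5).

If $q\ne v$ lies on the true orbit of $v$, then $q$ is best in the union of $W^*(v)$ and the interval between $v$ and $q$. This set has at least $\max\{\ell,|v-q|\}$ vertices. For fixed $q$ and $x\ne q$, it follows that

$$\sum_{v\ne q}\mathbb P(q\text{ is on the true orbit of }v,\ x\text{ beats }q)=O(1/\ell).\tag{6}$$

Suppose the two orbits of $v$ differ. Then $h(q)\ne h^*(q)$ for some $q$ on the true orbit. The best vertex $x$ of $W(q)\cup W^*(q)$ lies in $W(q)\triangle W^*(q)$, so it beats $q$ and has at most $e(q)$ possible values. Use (6) when $v\neq q$, and apply (5) to $W^*(q)\cup\{x\}$ when $v=q$. The expected number of such $v$ is $O(\mathrm{OPT}/\ell)$. Each $p$ is a true root with probability $O(1/\ell)$, so $\mathbb E|Z_0|=O(\mathrm{OPT}/\ell)$.

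Finally, any fixed vertex $p$ lies on $O(1)$ true orbits in expectation. Besides its own, there are at most $2N$ possible orbits that reach it in one step, each with probability $O(1/\ell)$. Every other such orbit passes, after its start, through one of at most $2N$ vertices $q$ adjacent to $p$, with $p$ beating $q$. These orbits are counted by (6). Thus $\mathbb E\sum_v\eta(v)=O(\mathrm{OPT})$. □

Fix this $\pi$. A vertex outside $Z_0$ has its true root $p$ and its true depth, and it is central exactly when it lies in $I(p)$. For noncentral $x\notin Z_0$, put

$$A^*(x)=\bigl(I(\hat x)\setminus I(p)\bigr)\cup I^-(\hat x),\qquad\omega(x)=|A^*(x)|.$$

Since $\hat x\notin I(p)$, the definitions and Lemma 7 give three facts:

(i) $A^*(x)$ is an interval lying strictly on the same side of $p$ as $x$.

(ii) It contains every vertex of the true basin that is outside $I(p)$ and has the depth and side of $\hat x$.

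(iii) $|A(x)\triangle A^*(x)|\le\eta(x)$.

In each cluster not contained in $Z_0$, choose a *representative* outside $Z_0$ with least $\eta$. Give the cluster the side of the root on which its representative lies. Other clusters receive arbitrary sides. A noncentral vertex outside $Z_0$ is *misplaced* if it does not lie on the side given to its cluster.

**Lemma 9.** *The sum of $t(x)$ over misplaced vertices is $O(\mathrm{OPT})$.*

*Proof.* In a group of scale $t$, call $x$ *reliable* if $x\notin Z_0$ and $\eta(x)\le t/10$. A reliable vertex satisfies $0.9t\le\omega(x)<2.1t$. For $t<\ell$ this follows from (iii). For $t=\ell$, the upper bound follows from $A^*(x)\subseteq W^*(\hat x)$, and the lower bound from (iii) or Lemma 7(b).

By (ii), the intervals $A^*(x)$ of the reliable vertices on one side share a point. Classify each endpoint by its distance from that point, using $21$ ranges of length $t/10$. Two intervals with the same pair of ranges differ in at most $0.2t$ vertices, so their vertices are close by (iii).

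Since $2\cdot21^2<1000$, every batch removed in Step 2 contains an unreliable vertex. The residual cluster is therefore at most $1000$ times as large as the set of unreliable vertices of the group.

For reliable $x,y$ in one ordinary cluster, $|A^*(x)\triangle A^*(y)|\le t$. These intervals cannot be disjoint, so $x$ and $y$ lie on the same side by (i). A cluster containing a reliable vertex has a reliable representative. Hence every misplaced vertex of an ordinary cluster is unreliable.

Over all groups, the scales of the unreliable vertices sum to at most $\ell|Z_0|+10\sum_v\eta(v)$. Lemma 8 completes the proof. □

Discarding a vertex costs about $\ell$, which is too much for a misplaced vertex of small scale. We instead make such a vertex a copy of its representative.

Let $Z$ be $Z_0$ together with the misplaced vertices of scale $\ell$. Call the other misplaced vertices *moved*. For $x\notin Z$, let $\phi(x)$ be the representative of its cluster if $x$ is moved, and let $\phi(x)=x$ otherwise. Then $\phi$ preserves basins and depths.

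For moved $x$, both $\omega(x)$ and $\omega(\phi(x))$ are at most $2t(x)+\eta(x)$. Also, $\ell\le|W(z)|\le2\ell+e(z)$ for every $z$. Lemmas 8 and 9 give

$$\ell|Z|\le\sum_{z\in Z}|W(z)|=O(\mathrm{OPT}),\qquad\Omega:=\sum_{x\text{ moved}}\bigl(\omega(x)+\omega(\phi(x))\bigr)=O(\mathrm{OPT}).\tag{7}$$

Define $J(u)=\{v\notin Z:\phi(v)\in I(\phi(u))\}$ for $u\notin Z$, and $J(z)=\{z\}$ for $z\in Z$.

**Lemma 10.** *We have $M:=\sum_u|S(u)\triangle J(u)|=O(\mathrm{OPT})$.*

*Proof.* By (7), entries involving $Z$ contribute $O(\mathrm{OPT})$. It remains to compare $J$ with $I$ outside $Z$.

For moved $x$, comparison with $I(p)$ gives $|I(x)\triangle I(\phi(x))|\le2\omega(x)+2\omega(\phi(x))$. Also, $|I^-(x)\cup I^-(\phi(x))|\le\omega(x)+\omega(\phi(x))$. So at most $3\Omega$ entries with exactly one moved vertex change.

Moved vertices have depth at most $3$. In each basin they form at most six families, according to depth and side. By (ii), a family of size $\mu$ satisfies $\mu\le\omega(x)$ for each member $x$. Thus $\sum\mu^2\le\Omega$.

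By Lemma 7(c), a true basin has adjacent vertices in at most four others. Each family can therefore share changed entries with at most $30$ families. Since $\mu\mu'\le(\mu^2+\mu'^2)/2$, at most $30\Omega$ entries between moved vertices change. □

Call a basin *genuine* if its root is a true root. Every other basin lies in $Z$.

**Lemma 11.** *There is a layout with the following properties. Each chain is either a single nongenuine basin or a sequence of genuine basins, in the order of their roots, divided into consecutive cells. If $J'(u)$ is the part of $J(u)$ in the chain of $u$, then $J'(u)$ lies in the cell of $u$ and the cells linked to it, and*

$$\sum_u|S(u)\triangle J'(u)|\le3M.\tag{8}$$

*Proof.* Define a graph $Q$ on the basins. Join two genuine basins if the corresponding true basins are consecutive or are the two neighbours of a skipped true basin. By Lemma 7(c), each edge of $Q$ is a bridge or belongs to a block that is a triangle. The lists $J$ join distinct basins only along edges of $Q$. Hence the pairs outside $Q$ have total weight at most $M$.

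Let $F=T\cap Q$. The components of $F$ will be the chains. Extend $F$ to a maximal forest $F'$ of $Q$ by considering edges in order of decreasing weight. Writing $w$ for total weight, maximality of $T$ gives

$$w(F'\setminus F)\le w(T\setminus F)\le M.$$

In each block of $Q$, the edges joining different components of $F$ weigh at most twice as much as the edges added to that block. Their total weight is therefore at most $2M$. Passing from $J$ to $J'$ creates at most this many new disagreements, which proves (8).

Now fix a component of $F$. Whenever it contains all three basins of a triangle of $Q$, attach the middle basin to one of its neighbours in $F$. The only neighbours of the middle basin in $Q$ are the other two basins of the triangle, and neither is itself skipped.

We obtain cells of at most three basins, consecutive within the component. Every edge of $Q$ inside the component joins equal or consecutive cells. Since the component is connected, any two consecutive cells are joined by an edge of $F$. Take these edges as the links. □

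**Lemma 12.** *The layout of Lemma 11 has total price $O(\mathrm{OPT})$.*

*Proof.* In each cell, use the candidate that orders the basins by their roots and gives the clusters the sides chosen before Lemma 9. Let $\sigma$ be the resulting order of $V$. We construct a cheap repair for $\sigma$.

In each chain, order the vertices outside $Z$ by $\phi$, breaking ties arbitrarily. Call this the *reference order*. It agrees with $\sigma$ on vertices in different classes.

For $u,v\notin Z$ in one chain, let $g^*(u,v)$ be $-1$, $0$ or $1$ according as $\phi(v)$ lies to the left of, in, or to the right of $I(\phi(u))$. In the reference order, $g^*$ is nondecreasing in $v$ and nonincreasing in $u$. It vanishes exactly when $v\in J'(u)$.

*Few guesses are wrong.* Let $K$ be a class in a cell $X$, let $K^\circ=K\setminus Z$, and let $\mu_K$ count its moved vertices. Its unmoved vertices outside $Z$ lie in $I(p)$ or are pairwise adjacent. Its moved vertices are also pairwise adjacent. Hence $|K^\circ|\le\ell+\mu_K\le2\ell$. If $x\in K$ is moved, then $K^\circ\subseteq A^*(x)\cup A^*(\phi(x))$ by (ii). Consequently,

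$$\sum_K\mu_K|K^\circ|\le\Omega.\tag{9}$$

Consider $u,v\notin Z$ with $g(u,v)\ne g^*(u,v)$. If one value is zero, the entry is counted in (8). Otherwise $u$ and $v$ lie in the same class $K$. Suppose $g^*(u,v)=-1$ and $\tau(u)=-1$; the opposite case is symmetric.

Put $r=|S(u)\setminus J'(u)|$. The set $J'(u)$ meets no earlier class, so $S(u)$ has at most $r$ vertices in earlier classes. By the definition of $\tau$, it has at most $r$ in later classes. Every vertex of $S(u)$ that is neither in $K^\circ$ nor in a later class is outside $J'(u)$. Thus

$$|S(u)\cap K^\circ|\ge\ell-2r,\qquad |K^\circ\setminus S(u)|\le2r+\mu_K.$$

Summing over these $u$ and using (7)–(9), we find that $g$ and $g^*$ differ on $O(\mathrm{OPT})$ entries.

*The scores are accurate.* For $v\in K^\circ$, put

$$s^*(v)=c_K+\sum_{u\in Y\setminus Z}\bigl(g^*(u,v)-g^*(v,u)\bigr),\qquad\Delta(v)=|s(v)-s^*(v)|.\tag{10}$$

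Here $c_K$ is obtained by counting $+2$ for each vertex of $Y\cap Z$ in an earlier class and $-2$ for each in a later class. Such a vertex contributes exactly this amount to (3) unless an arc joins it to $v$. A vertex of $K\cap Z$ contributes an error of at most $2$ to each of at most $2\ell$ scores. By (7) and the preceding estimate,

$$\sum_{v\notin Z}\Delta(v)=O(\mathrm{OPT}).\tag{11}$$

*The repair.* Take the vertices of $Z$ and the following three sets of entries.

First, take all entries on which $S$ and $J'$ differ. These include all arcs touching $Z$.

Second, take every entry $(u,v)$ with $g^*(u,v)\ne0$ for which $\sigma$ and the reference order disagree. Such vertices share a class and satisfy $|s^*(u)-s^*(v)|\le\Delta(u)+\Delta(v)$.

To count these entries, fix $u\in K^\circ$ and $d\ge0$. Consider the vertices $v\in K^\circ$ after $u$ in the reference order such that $s^*(v)-s^*(u)\le d$ and at least one of $g^*(u,v),g^*(v,u)$ is nonzero. If there are any, let $y$ be the last. For each such $v$, the summand indexed by $v$ is at most $-1$ in $s^*(u)$ and at least $0$ in $s^*(y)$. All summands in (10) are nondecreasing, so there are at most $d$ such vertices. The same holds before $u$. Charging each pair to its member with larger $\Delta$ bounds the number of entries by $8\sum_v\Delta(v)$.

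Third, for each class $K$ and each $u\in Y\setminus Z$, form the four sets of vertices $v\in K^\circ$ defined by

$$g^*(u,v)\ge0,\qquad g^*(u,v)=1,\qquad g^*(v,u)\le0,\qquad g^*(v,u)=-1.$$

All are final segments of $K^\circ$ in the reference order. List them with multiplicity as $D_1\supseteq D_2\supseteq\cdots$. By (10), there is an integer $c$ such that $s^*(v)-c$ is the number of these sets containing $v$. Hence $D_i=\{v:s^*(v)\ge c+i\}$.

The sets $D_i'=\{v\in K^\circ:s(v)\ge c+i\}$ are final segments in $\sigma$, and

$$\sum_i|D_i\triangle D_i'|\le\sum_{v\in K^\circ}\Delta(v).$$

For each $v\in D_i\triangle D_i'$, take the entry $(u,v)$ or $(v,u)$ that occurs in the definition of $D_i$.

By (7), (8) and (11), the total cost is $O(\mathrm{OPT})$.

*Every violation is met.* Suppose $\{(u,w),(u,v),v\}$ is missed, with $u,v,w$ appearing in this order in $\sigma$. Then the three vertices lie outside $Z$ and in one chain, with $w\in J'(u)$ and $v\notin J'(u)$.

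Since $(u,v)$ is not in the second set, $g^*(u,v)=1$. As $g^*(u,w)=0$, the vertex $w$ precedes $v$ in the reference order. So $v$ and $w$ share a class, and $u$ belongs to the corresponding set $Y$ by Lemma 11.

The set $D_i$ defined by $g^*(u,\cdot)=1$ contains $v$ but not $w$. Neither entry is in the third set, so the same holds for $D_i'$. This contradicts the fact that $D_i'$ is a final segment in $\sigma$. The reversed order and the other kind of violation are handled in the same way by the other three types of $D_i$.

Finally, each entry occurs in local violations of at most two cells, and each vertex is the middle vertex only in its own cell. The computed local repairs therefore cost at most six times as much as this repair. Arcs between distinct unlinked cells are counted in (8). □

### 4.2. Main Results

**Theorem 13.** *There is an absolute constant $C$ such that, for all $1\le N<m$ and all expert lists of $N$ vertices each, Algorithm 3 computes in deterministic time polynomial in $m$ an admissible function $f$ with*

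$$1-\mathrm{Pre}^N(f)\le C\Bigl(1-\max_{f'\text{ admissible}}\mathrm{Pre}^N(f')\Bigr).$$

*Proof.* By Lemmas 8–12, some polynomial $\pi$ admits a layout of total price $O(\mathrm{OPT})$. Apply Lemma 6 and (1). □

The lower bound uses the following result of Karpinski and Schmied [15]. Consider travelling salesman instances with distances $1$ and $2$ in which the pairs at distance $1$ form a cubic graph. There is a constant $\gamma>0$ such that approximating their optimum within $1+\gamma$ is NP-hard.

**Theorem 14.** *There is an absolute constant $\gamma'>0$ such that, for every fixed $N\ge11$, it is NP-hard to find an admissible function of loss at most $(1+\gamma')\mathrm{OPT}$.*

*Proof.* Take a cubic graph on $n$ nodes. Let $\lambda$ be the largest number of edges in a union of vertex-disjoint paths.

Replace each node by a block of $\ell$ concepts. Three of them are *ports*, one for each incident edge, and the two ports of an edge are *partners*. Add one extra block without ports, and fix a concept $z$ in it.

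For a concept that is not a port, let $S(v)$ be its block. For a port, take its block, remove the other two ports, and add its partner and $z$.

Arrange the blocks along an optimal union of paths, with ports at both ends of each nonextra block and with partners side by side along each path edge. Shift the windows of these partners outward by one position. Let every other window be the block of its vertex. This is a window system of loss $6n-2\lambda$.

Conversely, consider any window system, and let $L$ be its loss. Call a nonextra block *intact* if its concepts are consecutive. A block that is not intact loses at least $\ell-3\ge9$ on its nonport concepts.

In an intact block, the window of a port is the block shifted by some $j\ge0$ positions. It misses at least $\max\{j-2,0\}$ listed concepts of the block. For the moment, count $z$ as missed by every port. This overstates the loss by at most $2N$. The port then loses at least $1$, and it loses at least $2$ unless $j\le2$ and its window contains its partner.

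In that exceptional case, the partner's block is either not intact or the next intact block on that side. The first possibility occurs for at most three ports per nonintact block. The edges joining consecutive intact blocks form a union of disjoint paths, say with $\lambda'$ edges. Since $9=6+3$, we obtain

$$L\ge6n-2\lambda'-2N.$$

If $L\le(1+\gamma')\mathrm{OPT}$, then $\lambda'\ge\lambda-3\gamma'n-N$. Joining these paths gives a tour of length at most $2n-\lambda'$. Every tour has length at least $\max\{n,2n-\lambda-1\}$, so the approximation ratio is at most $1+3\gamma'+(N+1)/n$. Take $\gamma'=\gamma/4$ and solve instances of bounded size exactly. □

## 5. Conclusions

The precision loss of a real-valued ontology function without ties at rank $N$ can be minimized within an absolute constant factor in polynomial time, whatever errors the expert lists contain. For each fixed $N\ge11$, there is no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$.

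The result has three limits. The constant and the exponent are large, so the guarantee is informative when the best precision is near $1$, and we make no claim of practical speed. The algorithm needs a list for every concept and does not predict values for unseen concepts. It treats similarity measuring within one ontology; the corresponding question for the ontology mapping rule of [1] is not settled here.
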